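\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bfseries Characterizing the Constraints under which EMML\\ Reaches the Maximum Likelihood Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EMML algorithm for Poisson inverse problems can be combined with a Bregman projection to enforce a constraint $x\in C$. We determine the sets $C$ for which this method reaches a global maximizer of the likelihood. For a given ratio of sensitivities to total count, we find the exact worst-case optimality gap and prove a dichotomy: either the gap decays as $O(1/N)$ on every instance, or some instance traps an open set of initial points. We then characterize the sets that work for all operators and all data by a two-point condition that is strictly weaker than convexity. For example, the curve $\{(t,t^\beta):t\ge0\}$ with $\beta\ge1$ works if and only if $\beta\le4$, and the bilinear constraint $x_3\le x_1x_2$ of nonlinear unmixing works as well. The iterates are not assumed to stay away from zero, and no Kurdyka--\L{}ojasiewicz property is used.
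\end{abstract}

\section{Introduction}

In emission tomography, microscopy and hyperspectral imaging, one observes photon counts $y\sim\mathrm{Poisson}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$ is known. If the image $x$ is known to lie in a closed set $C\subset\R^n_{\ge0}$, its maximum likelihood estimate solves
\begin{equation}\label{eq:P}
F^\star=\min_{x\in C}F(x),\qquad
F(x)=\KL(y,Ax)=\sum_{i=1}^m\Big[y_i\log\frac{y_i}{(Ax)_i}+(Ax)_i-y_i\Big].
\end{equation}
Without constraints, the standard solver is EMML \cite{Richardson,Lucy,SheppVardi}. Building on \cite{Kunstner}, Clerc, Martin, Papadakis and Steidl \cite{Clerc} view it as mirror descent in $\theta=\log x$ and obtain the constrained iteration
\begin{equation}\label{eq:alg}
\tilde x^{(k)}=\frac{x^{(k)}}{w}\odot A^\top\frac{y}{Ax^{(k)}},\qquad
x^{(k+1)}\in\argmin_{x\in C}\sum_{j}w_j\big(x_j-\tilde x^{(k)}_j\log x_j\big),
\end{equation}
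where $w=A^\top\one$. They require $C$ to be convex and also \emph{log-convex}, meaning that $\{\theta:e^\theta\in C\}$ is convex. Their analysis uses only the second property. Since $F(e^\theta)$ is not convex, it gives convergence to a critical point, provided that $\log x^{(k)}$ stays bounded.

This leads to the following question: \emph{which property of $C$ makes \eqref{eq:alg} reach a global solution, whatever the operator, the data and the initial point?} We show that it is neither convexity nor log-convexity. The projection is single-valued and the iterates always converge to a solution if and only if
\begin{equation}\label{eq:M}\tag{M}
\text{for all positive }x,z\in C\text{ there are }q\in C\text{ and }\lambda>0\text{ with}\quad
\frac{\lambda x+\lambda^{-1}z}{2}\le q\le\frac{x+z}{2}.
\end{equation}
Convexity is the case where $\lambda=1$ is always possible.

The earlier results known to us give sufficient conditions. For convex $C$, global convergence follows from the theory of Csisz\'ar and Tusn\'ady \cite{CT}. L\'eger and Aubin-Frankowski \cite{Leger} derive rates from the five-point property of \cite{CT}, and give a criterion for that property. Zhao \cite{Zhao} proves the rate $\log n/(N+1)$ for normalized EMML, and Modrzyk, Bretin and Maxim \cite{Modrzyk} obtain an $O(1/N)$ rate with convex regularizers. General results for nonconvex models concern stationarity or convergence of the iterates, rather than global optimality \cite{Wu,Kunstner,Noll}.

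\paragraph*{Contributions}
We give necessary and sufficient conditions for global convergence, and thereby extend the convex guarantees to the largest possible class of constraints. Outside this class, we identify the exact worst-case loss.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:fixed} computes the worst-case gap and proves the dichotomy. Section~\ref{sec:universal} establishes condition \eqref{eq:M} and shows that it is also equivalent to uniqueness of the estimate. Section~\ref{sec:examples} classifies the sets defined by monomial equations or by one monomial inequality, and gives further nonconvex examples. Section~\ref{sec:conclusion} concludes.

\section{Background on Constrained EMML}\label{sec:background}

Inequalities, quotients and functions of vectors are taken componentwise, and $0\log0=0$. For $E\subset\R^n$ we write $E_+=E\cap\R^n_{>0}$. The probability simplex of $\R^n$ is $\Delta$, and the rows of $A$ are $a_1,\dots,a_m$. The following assumption is in force throughout.

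\begin{assumption}\label{ass}~
\begin{enumerate}[leftmargin=*]
\item $C\subset\R^n_{\ge0}$ is nonempty and closed, and $C_+$ is dense in $C$.
\item $A\ge0$ has no zero row, $y\ge0$, and $A^\top y>0$. Such a pair $(A,y)$ is called an \emph{instance}.
\end{enumerate}
\end{assumption}

Set $Y=\sum_iy_i$, $\eta=y/Y$ and $\omega=w/Y$. We call $\omega\in\R^n_{>0}$ the \emph{profile} of the instance. When $F(x)<\infty$, define
\[
P_{ij}(x)=\eta_i\frac{A_{ij}x_j}{\ip{a_i}{x}},\qquad p_j(x)=\sum_iP_{ij}(x),
\]
with $P_{ij}=0$ if $\eta_i=0$. Both are probability distributions, unchanged when $x$ is multiplied by a positive scalar, and $p(x)$ has the same support as $x$. For $p\in\Delta_+$ let
\[
\Pi_\omega(p)=\argmin_{x\in C}\ \ip{\omega}{x}-\ip{p}{\log x}.
\]
Since $w\odot\tilde x^{(k)}=Yp(x^{(k)})$, iteration \eqref{eq:alg} reads
\[
x^{(k+1)}\in\Pi_\omega\big(p(x^{(k)})\big).
\]
Any such sequence with $x^{(0)}\in\R^n_{>0}$ is called a \emph{run}.

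By coercivity, $\Pi_\omega(p)$ is nonempty and stays in a compact subset of $C_+$ when $p$ stays in a compact subset of $\Delta_+$. Hence $\Pi_\omega$ is continuous whenever it is single-valued. It is single-valued if $C$ is convex or log-convex, because its objective is strictly convex both in $x$ and in $\log x$.

We will use the following form of the Arrow--Barankin--Blackwell theorem \cite{ABB}. A set $K\subset\R^n_{\ge0}$ is \emph{downward closed} if $0\le h\le u$ and $u\in K$ imply $h\in K$.

\begin{lemma}\label{lem:ABB}
Let $K\subset\R^n_{\ge0}$ be compact and downward closed. If $K(a)=\argmax_{u\in K}\ip{a}{u}$ is convex for every $a>0$, then $K$ is convex.
\end{lemma}

\begin{proof}
Let $h\in\operatorname{conv}K$, and let $u^t$ minimize $\sum_je^{t(h_j-u_j)}$ over $\operatorname{conv}K$, where $t>0$. By first-order optimality, $u^t$ maximizes $\ip{a}{\cdot}$ over $\operatorname{conv}K$ for $a=e^{t(h-u^t)}>0$. Thus $u^t\in\operatorname{conv}K(a)\subset K$. Comparing with $u=h$ gives $u_j^t\ge h_j-(\log n)/t$. Any cluster point as $t\to\infty$ lies in $K$ and dominates $h$, so $h\in K$.
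\end{proof}

\section{Global Convergence for a Given Profile}\label{sec:fixed}

\subsection{EMML in one-photon coordinates}

Fix $\omega>0$ and define
\[
\Psi(x)=e^{-\ip{\omega}{x}}\,x,\qquad
K=K_\omega=\{u:\ 0\le u\le\Psi(x)\text{ for some }x\in C\}.
\]
If pixel $j$ emits $\mathrm{Poisson}(\omega_jx_j)$ photons, independently of the others, then $\omega_j\Psi_j(x)$ is the probability that exactly one photon is emitted and that it comes from pixel $j$. We also set
\[
L(u)=\sum_i\eta_i\log\ip{a_i}{u},\qquad L^\star=\max_KL,\qquad
S(p)=\argmax_{u\in K}\ip{p}{\log u}\quad(p\in\Delta).
\]
If $L(u)$ is finite, Jensen's inequality gives the usual EM bound
\begin{equation}\label{eq:Jensen}
L(h)-L(u)\ge\ip{p(u)}{\log(h/u)}\qquad(h\ge0),
\end{equation}
where the sum runs over the support of $u$.

\begin{proposition}\label{prop:coord}~
\begin{enumerate}[label=\roman*),leftmargin=*]
\item $K$ is compact and $K_+$ is dense in $K$.
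\item $F(x)-F^\star=Y\big(L^\star-L(\Psi(x))\big)$, and every maximizer of $L$ over $K$ lies in $\Psi(C)$.
\item For $p\in\Delta_+$, we have $S(p)\subset\Psi(C_+)$ and $\Pi_\omega(p)=\{x\in C:\Psi(x)\in S(p)\}$. Along a run, $u^{(k)}=\Psi(x^{(k)})$ therefore satisfies $u^{(k+1)}\in S(p(u^{(k)}))$.
\item If $u\in K_+$ and $u^+\in S(p(u))$, then $L(u^+)\ge L(u)$.
\item If $p^l\in\Delta_+$ tends to $p\in\Delta$ and $u^l\in S(p^l)$, then all cluster points of $(u^l)$ lie in $S(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\Psi$ vanishes at infinity, $\Psi(C)\cup\{0\}$ is compact, and so is $K$. If $0\le u\le\Psi(x)$ and $x^l\in C_+$ tends to $x$, then $\min(u+\one/l,\Psi(x^l))\in K_+$ tends to $u$. This proves i).

Next, $F+YL\circ\Psi$ is constant and $\ip{p}{\log\Psi(x)}=\ip{p}{\log x}-\ip{\omega}{x}$. Where they are finite, $L$ and $\ip{p}{\log\cdot}$ are strictly increasing in each coordinate, because $A^\top y>0$ and $p>0$. This gives ii) and iii). Item iv) follows from \eqref{eq:Jensen}.

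For v), suppose that $u^l\to u$. Since $K$ is bounded, every $h\in K_+$ satisfies
\[
\ip{p}{\log h}=\lim_l\ip{p^l}{\log h}\le\limsup_l\ip{p^l}{\log u^l}\le\ip{p}{\log u}.
\]
The inequality extends to $h\in K$ by density.
\end{proof}

\subsection{The worst-case optimality gap}

The following number depends only on $C$ and $\omega$:
\begin{align}
\Gamma(\omega)&=\sup\big\{\log\ip{p}{z/x}-\ip{\omega}{z-x}:\ p\in\Delta_+,\ x\in\Pi_\omega(p),\ z\in C\big\}\label{eq:Gamma}\\
&=\sup\big\{\log\ip{p}{v/u}:\ p\in\Delta_+,\ u\in S(p),\ v\in K\big\}\in[0,\infty].\nonumber
\end{align}
For $u>0$ and $L(v)>-\infty$, define the finite quantity
\begin{equation}\label{eq:D}
D(v,u)=\KL\big(P(v),P(u)\big)=\ip{p(v)}{\log(v/u)}-L(v)+L(u).
\end{equation}

\begin{theorem}\label{thm:gap}
Consider an instance with profile $\omega$ and a solution $x^\star$ of \eqref{eq:P}. For $N\ge1$, every run satisfies
\[
F(x^{(N)})-F^\star\le Y\Big(\Gamma(\omega)+\frac{D(x^\star,x^{(0)})}{N}\Big).
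\]
If $x^{(0)}\in\Pi_\omega(\one/n)$, then
\[
F(x^{(N)})-F^\star\le Y\Big(\Gamma(\omega)+\frac{\log n}{N+1}\Big).
\]
Moreover, the supremum of $\lim_k(F(x^{(k)})-F^\star)/Y$ over all instances with profile $\omega$ and all runs equals $\Gamma(\omega)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We follow the telescoping argument of \cite{CT}, with $\Gamma(\omega)$ as an error term. Let $v\in K$ have finite $L(v)$, let $u>0$, and let $u^+\in S(p(u))$. By \eqref{eq:D} and Jensen's inequality,
\begin{align}
L(v)-L(u^+)+D(v,u^+)-D(v,u)
&=\sum_{P_{ij}(v)>0}P_{ij}(v)\log\frac{P_{ij}(u)\,v_j}{P_{ij}(v)\,u^+_j}\nonumber\\
&\le\log\ip{p(u)}{v/u^+}\le\Gamma(\omega).\label{eq:key}
\end{align}
Taking $v=\Psi(x^\star)$ and summing along the run yields
\[
\sum_{k=1}^N\big(L^\star-L(u^{(k)})\big)\le N\Gamma(\omega)+D(v,u^{(0)}).
\]
The summands are nonincreasing and $D(v,u^{(0)})=D(x^\star,x^{(0)})$, which proves the first bound.

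If $u^{(0)}\in S(\one/n)$, then $v_j/u_j^{(0)}\le ne^{\Gamma(\omega)}$ for all $j$. By \eqref{eq:D},
\[
L^\star-L(u^{(0)})+D(v,u^{(0)})\le\Gamma(\omega)+\log n.
\]
Adding the last two displays proves the second bound, since monotonicity now holds from $k=0$.

\emph{Sharpness.} Take $p,x,z$ as in \eqref{eq:Gamma}. Let $A$ have the two rows $a_1=\kappa p/x$ and $a_2=\omega-a_1$, with $\kappa>0$ so small that $a_2>0$, and let $y=(1,0)$. This instance has profile $\omega$ and satisfies $p(x)=p$. The constant sequence $x$ is thus a run, and
\[
F(x)-F^\star\ge F(x)-F(z)=\log\ip{p}{z/x}-\ip{\omega}{z-x}.\qedhere
\]
\end{proof}

\subsection{A dichotomy}

The objects above have counterparts in learning theory. For the loss $\ell_x(j)=\ip{\omega}{x}-\log x_j$, convexity of $K_\omega$ is Vovk's mixability with parameter one \cite{Vovk}, and $\Gamma(\omega)=0$ is a form of the central condition of van Erven et al.\ \cite{vanErven}. The equivalence of such conditions is studied in \cite{vanErven}, and we do not claim it as new. The next theorem shows that they decide the behavior of EMML. In particular, when they fail, the obstruction is more than an unstable fixed point that random initialization would avoid.

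\begin{theorem}\label{thm:dich}
Let $\omega>0$.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item \textbf{Global convergence.} If $K_\omega$ is convex, then $\Gamma(\omega)=0$. If in addition $\Pi_\omega$ is single-valued, then every run of every instance with profile $\omega$ converges to a solution of \eqref{eq:P}.
\item \textbf{Traps.} If $K_\omega$ is not convex, there is an instance with profile $\omega$, with $A\in\R_{>0}^{(n+1)\times n}$ and positive integer counts, that has the following property. For some $\delta>0$ and some nonempty open set $W\subset\R^n_{>0}$, every run started in $W$ satisfies $F(x^{(k)})\ge F^\star+\delta$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of i)]
For $p\in\Delta_+$ and $u\in S(p)$, first-order optimality on the convex set $K$ gives $\ip{p/u}{v-u}\le0$ for all $v\in K$. Hence $\Gamma(\omega)=0$.

Let $v$ be a cluster point of $(u^{(k)})$. Theorem~\ref{thm:gap} gives $L(v)=L^\star$, so $D(v,u^{(k)})$ is nonincreasing by \eqref{eq:key}. It tends to zero along a subsequence by \eqref{eq:D}, and hence along the whole sequence. By Pinsker's inequality, $p(u^{(k)})\to p^\star:=p(v)$.

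We claim that $S(p^\star)=\{v\}$. Let $h\in S(p^\star)$, and let $h'\in K$ agree with $h$ on the support of $v$ and vanish elsewhere. By \eqref{eq:Jensen},
\[
0\ge L(h)-L(v)\ge L(h')-L(v)\ge\ip{p^\star}{\log(h/v)}\ge0.
\]
Thus $v\in S(p^\star)$, and $h=h'$ because $L$ is strictly increasing. The function $\ip{p^\star}{\log\cdot}$ is strictly concave in the coordinates of the support of $v$, and $K$ is convex. Therefore $h=v$.

Suppose now that $\Pi_\omega$ is single-valued. By Proposition~\ref{prop:coord}~v), $\Psi(\Pi_\omega(p))\to v$ as $p\to p^\star$ in $\Delta_+$. The continuous function $s(p)=\ip{\omega}{\Pi_\omega(p)}$ therefore satisfies
\[
s(p)e^{-s(p)}\longrightarrow\ip{\omega}{v}>0.
\]
The equation $se^{-s}=\ip{\omega}{v}$ has at most two roots, and each ball around $p^\star$ meets $\Delta_+$ in a connected set. Hence $s(p)$ tends to a single root $s^\star$. It follows that $x^{(k)}\to e^{s^\star}v$. This point lies in $C$ and is mapped to $v$ by $\Psi$, so it solves \eqref{eq:P}.
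\end{proof}

\begin{proof}[Proof of ii)]
We build a likelihood whose maximizers form a disconnected set, and then perturb the data to make one part of that set suboptimal.

\emph{Choice of the rows.} By Lemma~\ref{lem:ABB}, some $K(a)$ with $a>0$ is not convex. As it is closed, there are $u,v\in K(a)$ whose midpoint $\bar u$ is not in $K$. Normalize $a$ so that $\max_K\ip{a}{\cdot}=1$, and set $d=v-u$. Then $\ip{a}{d}=0$, so $n\ge2$ and $d$ has a positive entry.

Take a basis $f_1,\dots,f_{n-1}$ of $d^\perp$ with sum $a$. For small $t>0$, the vectors
\[
a_i=(1-t)\frac{a}{n-1}+tf_i,\qquad i<n,
\]
are positive, sum to $a$ and span $d^\perp$. Choose $a_n>0$ with $\ip{a_n}{d}>0$. Finally let $a_{n+1}=\omega/\kappa-a-a_n$, with $\kappa>0$ so small that $a_{n+1}>0$.

For a probability vector $\eta\in\R^{n+1}$, write $p_\eta$ for the associated map $p$, and let $G_\eta(h)=\prod_i\ip{a_i}{h}^{\eta_i}$, with $G_\eta(0)=0$. Since the rows are positive, $G_\eta(h)$ is jointly continuous in $(\eta,h)$, and so is $p_\eta(h)$ for $h\ne0$.

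\emph{The unperturbed data.} Let $\eta^0=(\ip{a_1}{u},\dots,\ip{a_{n-1}}{u},0,0)$ and $g=G_{\eta^0}(u)$. The weighted arithmetic--geometric mean inequality gives $G_{\eta^0}(h)\le g\ip{a}{h}\le g$ on $K$. The value $g$ is attained exactly on
\[
M=K\cap(u+\R d).
\]
For $h\in M$ we have $p_{\eta^0}(h)=a\odot h$. For $h'\in K$, the inequality $\log t\le t-1$ gives
\[
\ip{a\odot h}{\log(h'/h)}\le\ip{a}{h'}-1\le0,
\]
and the left-hand side vanishes only if $h'=h$. So $S(a\odot h)=\{h\}$, and Proposition~\ref{prop:coord}~v) yields
\begin{equation}\label{eq:nojump}
\eta^l\to\eta^0,\quad \R^n_{>0}\ni h^l\to h\in M,\quad \hat h^l\in S(p_{\eta^l}(h^l))
\quad\Longrightarrow\quad\hat h^l\to h.
\end{equation}

\emph{An invariant set.} Let $B=\{h\in K:\ip{a_n}{h}\le\ip{a_n}{\bar u}\}$. This compact set contains $u$. Since $\bar u\notin K$ and $\ip{a_n}{d}>0$, every point of $M\cap B$ is interior to $B$ relative to $K$.

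There are $\gamma>0$ and a neighborhood $\mathcal V$ of $\eta^0$ such that $S(p_\eta(h))\subset B$ whenever $\eta\in\mathcal V$, $h\in B_+$ and $G_{\eta^0}(h)\ge g-3\gamma$. Indeed, a sequence of counterexamples would accumulate at a point of $M\cap B$ and contradict \eqref{eq:nojump}. Shrink $\mathcal V$ so that $|G_\eta-G_{\eta^0}|\le\gamma$ on $K$ for $\eta\in\mathcal V$. By Proposition~\ref{prop:coord}~iv), the set
\[
T_\eta=\{h\in B_+:G_\eta(h)\ge g-2\gamma\}
\]
is then invariant under the iteration. Apply \eqref{eq:nojump} at $h=u$ and shrink $\mathcal V$ again. This gives an open ball $U$ around $u$ such that $S(p_\eta(h))\subset T_\eta$ for all $h\in W:=U_+$ and $\eta\in\mathcal V$. Hence $x^{(0)}\in W$ implies $u^{(k)}\in B$ for all $k\ge1$.

\emph{Perturbation.} Let $\eta=(1-\varepsilon)\eta^0+\varepsilon e_n$, where $e_n$ is the $n$th unit vector. For small $\varepsilon>0$, this vector is interior to $\mathcal V$, and
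\[
\max_BG_\eta\le g^{1-\varepsilon}\ip{a_n}{\bar u}^{\varepsilon}
<g^{1-\varepsilon}\ip{a_n}{v}^{\varepsilon}=G_\eta(v).
\]
The inequality $\max_BG_\eta<G_\eta(v)$ persists for a nearby $\eta\in\mathcal V$ with positive rational entries. Choose $Y$ so that $y=Y\eta$ is integral, and let $A$ have rows $Y\kappa a_i$. This instance has profile $\omega$, and $L=\log G_\eta$ up to a constant. The claim holds with $\delta=Y\log(G_\eta(v)/\max_BG_\eta)$.
\end{proof}

\section{Constraints Valid for Every Operator}\label{sec:universal}

\begin{definition}
The set $C$ is \emph{universal} if $\Pi_\omega$ is single-valued for every $\omega>0$ and every run of every instance converges to a solution of \eqref{eq:P}.
\end{definition}

By Theorem~\ref{thm:dich}, $C$ is universal exactly when $\Pi_\omega$ is single-valued and $K_\omega$ is convex for all $\omega$. In that case the bounds of Theorem~\ref{thm:gap} hold with $\Gamma=0$. A log-convex set that is not universal has a trap.

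\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $C$ is universal.
\item Problem \eqref{eq:P} has a unique solution for every instance in which the rows $a_i$ with $y_i>0$ span $\R^n$.
\item $C$ satisfies condition \eqref{eq:M}.
\end{enumerate}
\end{theorem}

Deducing a convexity property from uniqueness of minimizers, as we do in Step~4 below, is a classical idea. See \cite{Bauschke} for Bregman projections and \cite{Qin} for Nash products.

\begin{proof}
\emph{Step 1: a dual form of \eqref{eq:M}.} We show that \eqref{eq:M} holds if and only if, for all $x,z\in C$, some $q\in C$ satisfies
\begin{equation}\label{eq:dual}
q\le\frac{x+z}2,\qquad\ip{a}{q}\ge\sqrt{\ip{a}{x}\ip{a}{z}}\quad\text{for all }a\ge0.
\end{equation}
By density and compactness, it suffices to consider $x,z\in C_+$. The set
\[
E=\{h:\ h\ge(\lambda x+\lambda^{-1}z)/2\text{ for some }\lambda>0\}
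\]
is closed, convex and stable under adding nonnegative vectors. For $a\ge0$, we have $\min_E\ip{a}{\cdot}=\sqrt{\ip{a}{x}\ip{a}{z}}$. By separation, the second condition in \eqref{eq:dual} is equivalent to $q\in E$.

\emph{Step 2: (c) implies (a) and (b).} Let $x,z$ be solutions for some instance, and take $q$ from \eqref{eq:dual}. Then
\[
F^\star\le F(q)\le\frac{F(x)+F(z)}2-\Big\langle w,\frac{x+z}2-q\Big\rangle.
\]
Since $w>0$, we get $q=(x+z)/2$, and this point is a solution. The solution set is closed, and therefore convex. Strict convexity of $-\log$ forces $\ip{a_i}{x}=\ip{a_i}{z}$ whenever $y_i>0$, and then $\ip{w}{x}=\ip{w}{z}$. This proves (b).

Taking $A=\operatorname{diag}(\omega)$ and $y=p$ shows that $\Pi_\omega(p)$ is a singleton. Given $a>0$, take instead the rows $\kappa a$ and $\omega-\kappa a$, with $\kappa>0$ small, and $y=(1,0)$. Then $K_\omega(a)$ is the image of the solution set under $\Psi$. That set is convex and $\ip{\omega}{\cdot}$ is constant on it, so $K_\omega(a)$ is convex. Lemma~\ref{lem:ABB} shows that $K_\omega$ is convex, which proves (a).

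\emph{Step 3: a consequence of either (a) or (b).} Let $a_1,\dots,a_r$ be nonzero nonnegative vectors that include the canonical basis of $\R^n$. We claim that for all $w\in\R^n_{>0}$ and $y\in\R^r_{>0}$, the function
\begin{equation}\label{eq:family}
q\longmapsto\ip{w}{q}-\sum_{i=1}^ry_i\log\ip{a_i}{q}
\end{equation}
has a unique minimizer on $C$. Up to a constant, it is the function $F$ for the rows $\kappa a_i$ together with the row $w-\kappa\sum_ia_i>0$, which is given count zero. So the claim holds under (b).

Under (a), $K$ is convex, and $L$ is strictly concave on $K_+$ and equal to $-\infty$ elsewhere on $K$. It thus has a unique maximizer $v$, and $v>0$. Proposition~\ref{prop:coord}~iv) gives $S(p(v))=\{v\}$. The solution set is then $\{x\in C:\Psi(x)=v\}=\Pi_\omega(p(v))$, a singleton.

\emph{Step 4: the claim of Step 3 implies (c).} Fix $x,z\in C_+$ and $a_1,\dots,a_r$ as above. On $C_+$, define
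\[
\Phi_0(q)=\big(q,-\log\ip{a_1}{q},\dots,-\log\ip{a_r}{q}\big),\qquad
\Phi=\Phi_0-\frac{\Phi_0(x)+\Phi_0(z)}2.
\]
For $c\in\R^{n+r}_{>0}$, let $\varphi(c)=\min_{q\in C_+}\ip{c}{\Phi(q)}$. This function is concave, and $\varphi\le0$ because $\Phi(x)+\Phi(z)=0$.

The minimizer $q(c)$ is unique by Step~3. By coercivity of \eqref{eq:family}, it stays in a compact subset of $C_+$ locally in $c$, so it is continuous. Thus $\Phi(q(c))$ is a continuous selection of supergradients of $\varphi$. Consequently $\varphi$ is differentiable, with $\nabla\varphi(c)=\Phi(q(c))$.

For $\varepsilon>0$, the function $\varphi(c)+\varepsilon\sum_l\log c_l$ attains its maximum on $\{c>0:\sum_lc_l=1\}$, since it tends to $-\infty$ at the relative boundary. At a maximizer, there is $\nu\in\R$ with
\[
\Phi_l(q(c))+\varepsilon/c_l=\nu\qquad\text{for all }l.
\]
Multiplying by $c_l$ and summing gives $\nu=\varphi(c)+(n+r)\varepsilon$. Hence $\Phi_l(q(c))\le(n+r)\varepsilon$ for all $l$.

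Letting $\varepsilon\to0$ along a subsequence, we obtain $q\in C$ that satisfies \eqref{eq:dual} for $a=a_1,\dots,a_r$. The set $\{q\in C:q\le(x+z)/2\}$ is compact, so the finite intersection property gives one $q$ that works for all $a\ge0$.
\end{proof}

A universal set can fail to be convex only in directions along which all coordinates increase together.

\begin{corollary}\label{cor:order}
Let $C$ be universal and $x,z\in C_+$. If neither $x<z$ nor $z<x$, then $(x+z)/2\in C$. In particular, a subset of $\Delta$, or a Cartesian product $C_1\times C_2$, is universal if and only if it is convex.
\end{corollary}

\begin{proof}
Condition \eqref{eq:M} gives $(\lambda-1)(\lambda x-z)\le0$. Thus $\lambda>1$ implies $x<z$, and $\lambda<1$ implies $z<x$. Otherwise $\lambda=1$ and $q$ is the midpoint. This applies to any two points of $\Delta_+$, and to any two positive points of a product that share a component. Closedness and density then give convexity. Conversely, convex sets satisfy \eqref{eq:M}.
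\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Monomial constraints}

The simplest log-convex constraints are affine subspaces and half-spaces in the variable $\theta$. Condition \eqref{eq:M} is invariant under positive rescaling of the coordinates, that is, under translation of $\theta$. We may therefore assume that the subspace, or the boundary of the half-space, contains $0$.

\begin{theorem}\label{thm:mono}
Suppose that $C$ is not convex.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item Let $C_+=\{e^\theta:\theta\in V\}$, where $V$ is a linear subspace. Then $C$ is universal if and only if
\[
C=\{(t^{\alpha_1},\dots,t^{\alpha_n}):t\ge0\}\quad\text{for some }\alpha\in[1,4]^n.
\]
\item Let $C_+=\{e^\theta:\ip{\sigma}{\theta}\ge0\}$. Then $C$ is universal if and only if, after a permutation of the coordinates,
\[
C_+=\{x>0:\ x_n\le x_1^{\beta_1}\cdots x_{n-1}^{\beta_{n-1}}\},\qquad\beta\ge0,
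\]
where either $n=2$ and $\beta_1\le4$, or $n\ge3$ and $\sum_j\beta_j-\min_j\beta_j\le1$.
\end{enumerate}
\end{theorem}

A monomial with exponents $\beta\ge0$ is concave if and only if $\sum_j\beta_j\le1$. Part ii) thus provides nonconvex universal sets with nonempty interior in every dimension $n\ge2$.

\begin{proof}
\emph{Sufficiency in i).} For $r\in[0,1)$ and $\lambda=(1+r)/(1-r)$, we have
\begin{equation}\label{eq:four}
\tfrac12\big(\lambda(1-r)^b+\lambda^{-1}(1+r)^b\big)\le1\qquad\text{for }1\le b\le4.
\end{equation}
Indeed, the left-hand side is convex in $b$, and equals $1$ at $b=1$ and $1-r^4$ at $b=4$. After a rescaling that preserves $C$, any two points of $C_+$ have parameters $t=1-r$ and $t=1+r$. Then $q=\one$ satisfies \eqref{eq:M}: the lower bound is \eqref{eq:four}, and the upper bound is convexity of $t^{\alpha_j}$.

\emph{Sufficiency in ii).} Write $h$ for the monomial. After a rescaling that preserves $C$, the first $n-1$ coordinates of $x,z\in C_+$ are $\one-r$ and $\one+r$, with $r\in(-1,1)^{n-1}$. If $x_n+z_n\le2$, the midpoint is in $C$. Otherwise $q=\one$ lies below the midpoint, and it suffices to find $\lambda>0$ with
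\begin{equation}\label{eq:need}
\lambda(1-r_j)+\lambda^{-1}(1+r_j)\le2\quad(j<n),\qquad
\lambda h(\one-r)+\lambda^{-1}h(\one+r)\le2.
\end{equation}
For $n=2$ we have $1<\beta_1\le4$, so this follows from \eqref{eq:four}, after exchanging $x$ and $z$ if necessary. For $n\ge3$, deleting at least one factor from $h$ leaves a concave monomial. We distinguish two cases.

If $\min_jr_j\le0\le\max_jr_j$, split the indices into two nonempty groups, with $r_j\ge0$ on the first and $r_j\le0$ on the second. Factor $h=h_1h_2$ accordingly, and put $h_l^\pm=h_l(\one\pm r)$. Since $h_1^+\ge h_1^-$ and $h_2^+\le h_2^-$,
\[
\frac{h_1^-h_2^-+h_1^+h_2^+}2\le\frac{h_1^-+h_1^+}2\cdot\frac{h_2^-+h_2^+}2\le1,
\]
where the last step uses concavity. So $\lambda=1$ works.

Otherwise we may assume $r>0$. Let $r_k$ be its smallest entry, and set $\lambda=\big((1+r_k)/(1-r_k)\big)^{\beta_k/2}$. As $\beta_k\le1$, we have $1\le\lambda\le(1+r_j)/(1-r_j)$ for all $j$. The first expression in \eqref{eq:need} is convex in $\lambda$ and equals $2$ at both ends of this interval, so it is at most $2$. The second equals
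\[
(1-r_k^2)^{\beta_k/2}\big(\hat h(\one-r)+\hat h(\one+r)\big)\le2,
\]
where $\hat h$ is the concave monomial obtained by deleting the $k$th factor.

\emph{Failure beyond the ratio $4$.} Consider the curve in i) with $\alpha_1=\min_j\alpha_j=1$ and $\alpha_n=\max_j\alpha_j=b>4$. Let $p\in\Delta$ be supported on $\{1,n\}$ with $\ip{p}{\alpha}=\sqrt b$, and let $\omega=\sqrt b\,e_1$. The variance of $\alpha$ under $p$ is $\sqrt b(\sqrt b-1)^2>\sqrt b$. Hence
\[
\ip{\omega}{\alpha}=\ip{p}{\alpha},\qquad
\operatorname{Var}_p(\alpha)>\ip{\omega}{\alpha^2},\qquad\omega_n<p_n.
\]
These relations can be preserved while perturbing $p$ into $\Delta_+$ and $\omega$ into $\R^n_{>0}$. The first one gives $\one\in\Pi_\omega(p)$, because the projection problem is convex in $\theta$ and has gradient $\omega-p$ at $\theta=0$. The function
\[
s\longmapsto\log\ip{p}{e^{s\alpha}}-\ip{\omega}{e^{s\alpha}-\one}
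\]
vanishes at $0$ together with its derivative, and has positive second derivative there. So $\Gamma(\omega)>0$, and the curve is not universal.

The same argument applies to $\{x_2\le x_1^b\}$. Here $\alpha=(1,b)$ and $\omega-p$ is a positive multiple of $(b,-1)$, so $\one\in\Pi_\omega(p)$ still holds.

\emph{Necessity in i).} If $V$ is spanned by a positive vector, the preceding argument applies. Otherwise, the vectors $r\in V$ for which neither $r>0$ nor $r<0$ form a set with nonempty interior in $V$. This is clear if $\dim V\le1$. If $\dim V\ge2$, it holds because a nonzero vector of $V\cap\one^\perp$ has entries of both signs.

If $C$ is universal, Corollary~\ref{cor:order} applied to $e^r$ and $e^{-r}$ gives $\log\cosh r\in V$ for all such $r$. By analyticity, this holds for every $r\in V$. The midpoint of $e^{\theta+r}$ and $e^{\theta-r}$ is $e^\theta\odot\cosh r$, so $C$ is convex, a contradiction.

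\emph{Necessity in ii).} If $\sigma\ge0$, then $C$ is convex. If $\sigma$ has two negative entries, take a nonzero $r\perp\sigma$ supported on them. Then $r$ has entries of both signs, $e^{\pm r}\in C$ and $\cosh r\notin C$. This contradicts Corollary~\ref{cor:order}. Hence $\sigma$ has exactly one negative entry, and $C_+$ has the stated form.

The case $n=2$ was treated above. For $n\ge3$, Corollary~\ref{cor:order} shows that each slice $C_+\cap\{x_k=1\}$, $k<n$, is convex. This means that $\sum_{j\ne k}\beta_j\le1$ for every $k$.
\end{proof}

\paragraph*{An explicit trap}
Take $C=\{(t,t^5):t\ge0\}$, $A=\left(\begin{smallmatrix}1&1\\259&0\end{smallmatrix}\right)$ and $y=(100,0)$. Up to a constant, the objective is $f(t)=260t+t^5-100\log(t+t^5)$, and the iteration is
\[
260\,t_{k+1}+5t_{k+1}^5=100\,\frac{1+5t_k^4}{1+t_k^4}.
\]
For $t_k\le1/2$ the right-hand side is at most $2100/17<130$, so $(0,1/2]$ is invariant. On this interval,
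\[
f(t)\ge100+100\log2.6-100\log(17/16)>189,
\]
whereas $f(1.3)<181$. With $t^4$ in place of $t^5$, no choice of $A$ and $y$ produces a trap.

\paragraph*{Bilinear unmixing}
In the generalized bilinear model \cite{Halimi}, the interaction of two materials with abundances $x_1,x_2$ has a coefficient $x_3\in[0,x_1x_2]$. With the abundance constraint used in \cite{Clerc}, the feasible set of a pixel is
\[
C=\{x\in\R^3_{\ge0}:\ x_3\le x_1x_2,\ x_1+x_2\le1\}.
\]
It contains $0$ and $(\frac12,\frac12,\frac14)$, but not their midpoint. However, $\{x_3\le x_1x_2\}$ satisfies \eqref{eq:M} by Theorem~\ref{thm:mono}, and the point $q\le(x+z)/2$ inherits the linear constraint. So $C$ is universal: for two materials, pixelwise constrained EMML always converges to a global solution.

\subsection{Nonconvex total variation constraints}

If the column sums of $A$ are prescribed, as for normalized convolutions, only the profiles $w/Y$ matter. This allows further constraints, in which the exponent $4$ appears again.

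\begin{proposition}\label{prop:TV}
Let $w>0$ and $1<b\le4$, and let $\rho:\R^n\to[0,\infty)$ be convex and positively homogeneous. Let $C$ be the closure of $\{x>0:\rho(x)\le\ip{w}{x}^b\}$. For every instance with $A^\top\one=w$, we have $\Gamma(\omega)=0$, and every run converges to a solution of \eqref{eq:P}.
\end{proposition}

When $\rho$ is a positive multiple of the total variation, this set is not convex, since it contains $0$ but is not star-shaped about it.

\begin{proof}
Write a nonzero $x\ge0$ as $x=sh$ with $\ip{w}{h}=1$. Then $x\in C$ if and only if $s^{b-1}\ge\rho(h)$, and $\Psi(x)=se^{-s/Y}h$. For $\tau\ge0$, define
\[
\psi(\tau)=\min\{e^{s/Y}/s:\ s>0,\ s^{b-1}\ge\tau\}.
\]
This function is constant for $\tau\le Y^{b-1}$. For $\tau=s^{b-1}$ with $s>Y$,
\[
\psi'(\tau)=\frac{e^{s/Y}(s-Y)}{Y(b-1)s^b},\qquad
\frac{d}{ds}\log\psi'(s^{b-1})=\frac{s}{Y(s-Y)}-\frac bs\ge\frac{4-b}{s}\ge0,
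\]
where we used $s^2\ge4Y(s-Y)$. Thus $\psi$ is convex and nondecreasing, and $\psi\circ\rho$ is convex. Its perspective $H(u)=\ip{w}{u}\,\psi\big(\rho(u)/\ip{w}{u}\big)$, with $H(0)=0$, is convex on $\R^n_{\ge0}$. The set $[0,1]\cdot\Psi(C)=\{H\le1\}$ is therefore convex, and so is its downward closure $K_\omega$.

In particular, $S(p)$ is a singleton for $p\in\Delta_+$. Two distinct points of $\Pi_\omega(p)$ would then have the form $s_1h$ and $s_2h$ with $s_1<Y<s_2$. But $Yh$ would lie in $C$ and have a strictly larger image under $\Psi$, contradicting optimality. Hence $\Pi_\omega$ is single-valued, and Theorem~\ref{thm:dich} applies.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:conclusion}

For a given profile, the worst-case limiting gap of constrained EMML is $\Gamma(\omega)$ per photon, and it vanishes exactly when the one-photon set $K_\omega$ is convex. The constraints that work for every operator are those satisfying \eqref{eq:M}. They include all convex sets and some nonconvex ones, but not all log-convex sets.

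The traps of Theorem~\ref{thm:dich} use an operator adapted to $C$, and we have not shown that their data are likely under the Poisson model. It remains open which further constraints become safe when $A$ is restricted to convolutions, or when global convergence is only required with high probability.

\end{document}
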